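# Communication Near the Minimum Estimation Distortion over Channels with a Finite Markov State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver must decode a message and estimate a Markov channel state that neither terminal knows. The question studied is how much information can be sent when the distortion may exceed its minimum by only $\delta$. For finite alphabets, a strictly positive state transition matrix, no feedback, and input letters with distinct output distributions, exactly four behaviors occur. The largest rate is asymptotic to $C_d\delta$, or is asymptotic to $\Gamma\delta\log(1/\delta)$, or tends to zero more slowly than every power of $\delta$, or stays positive. In particular, no law $\delta^t$ with $0<t<1$ is possible. Variational formulas are given for $C_d$ and $\Gamma$. All four behaviors are realized by binary-input channels with at most four states, one of which has rate $\Theta(1/\log(1/\delta))$.

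## I. Introduction

This paper concerns a transmitter whose main task is to let the receiver monitor a time-varying channel. With no message to send, it would use the best training sequence and attain the minimum distortion $D_{\min}$. We ask how much information it can send if the distortion is allowed to be slightly larger.

Zhang, Vedantam, and Mitra [1], [2] introduced the capacity-distortion function $C(D)$ for this setting. For a memoryless state, they showed that each input letter has an estimation cost, and they obtained the capacity per unit distortion from Verdú's formula [3]. Their reduction to costs of single letters does not extend to correlated states, which they left for future work. Later studies of states with memory, with estimation at the transmitter, give information-spectrum formulas [4], an open-loop tradeoff for Markov states [5], and outer bounds for target tracking [6]. To our knowledge, the behavior of $C(D)$ near $D_{\min}$ has not been classified for a state with memory.

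The closest mathematical results come from ergodic optimization [7], from which we borrow the Aubry set [8] and Mañé's lemma. Leplaideur and Mengue [9] found the speed at which the pressure converges at zero temperature when the Aubry set is of finite type; see also [10]. Their answer is an optimal mean cost around cycles. It concerns entropy, so it is the noiseless counterpart of our constant $\Gamma$. Noise changes which events carry information, and this separates our linear and $\delta\log(1/\delta)$ cases. Our use of short cycles in a graph of words resembles that of Bressaud and Quas [11].

The effect of memory has a simple explanation. With a correlated state, the best training sequence may be periodic without being constant. Changing one of its letters has a fixed cost and, if every input can produce every output, conveys a bounded amount of information. Slipping its phase also has a fixed cost, but it affects all later periods. The receiver can therefore locate a slip through the noise, and a slip placed anywhere among $1/\delta$ positions conveys about $\log(1/\delta)$ nats. If the best training sequences are aperiodic, there are changes of arbitrarily small cost, and the rate is larger still.

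Section II gives the model. Section III states and proves the classification. Section IV works out three examples, Section V discusses extensions and limitations, and Section VI concludes.

## II. Channel Model

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite, $|\mathcal X|\ge2$, and logarithms are natural. The state $(S_i)_{i\in\mathbb Z}$ is a stationary Markov chain, independent of the message, with transition matrix $Q$ and marginal $\pi$. Given the inputs and states, the outputs are independent with laws $P(\cdot|x_i,s_i)$. There is no feedback. Put
$$W(y|x)=\sum_s\pi(s)P(y|x,s),$$
and discard output letters that no input can produce. Two assumptions hold throughout.

**(A1)** Every entry of $Q$ is at least $\alpha>0$.

**(A2)** The distributions $W(\cdot|x)$, $x\in\mathcal X$, are pairwise distinct.

The distortion function is $d:\mathcal S\times\hat{\mathcal S}\to[0,T]$, where $\hat{\mathcal S}$ is any reconstruction alphabet. We write $H_2$ for the binary entropy function.

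**Definition 1 (Code).** A code of length $n$ and rate $R$ maps a message, uniform on $\lceil e^{nR}\rceil$ values, to $X^n$. From $Y^n$ the receiver produces a decoded message and estimates $\hat S^n$.

**Definition 2 (Capacity-distortion function [1]).** $C(D)$ is the supremum of the rates of code sequences whose average error probability tends to zero and which satisfy $\limsup_n\frac1n\sum_{i=1}^n\mathbf E\,d(S_i,\hat S_i)\le D$.

*Remark:* The model includes memoryless states, for which all rows of $Q$ equal $\pi$.

## III. A Classification by Optimal Training Sequences

With memory, the estimation cost of [1] becomes a function of the whole input sequence. For $x\in\mathcal X^{\mathbb Z}$, let
$$d^*(x)=\inf_h\mathbf E\big[d(S_0,h(Y_{-\infty}^{\infty}))\,\big|\,X=x\big].$$
Let $\sigma$ be the shift, $(\sigma x)_i=x_{i+1}$. For a word $w=w_1\cdots w_n$ with two-sided periodic extension $w^\infty$, define
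$$D_{\min}=\inf_{n,w}\frac1n\sum_{i=1}^n d^*(\sigma^iw^\infty),\qquad \Delta(w)=\sum_{i=1}^n\big[d^*(\sigma^iw^\infty)-D_{\min}\big].$$
Thus $\Delta(w)$ is the total excess cost of one period. Lemma 2 will show that $D_{\min}$ is the least achievable distortion. We write $\bar C(\delta)=C(D_{\min}+\delta)$.

**Definition 3 (Training set).** A word is *free* if, for every $\epsilon>0$, it occurs in some $w^\infty$ with $\Delta(w)<\epsilon$. The *training set* $\mathcal A\subseteq\mathcal X^{\mathbb Z}$ consists of the sequences all of whose finite subwords are free.

This is the Aubry set of $d^*$. Subwords of free words are free. By the pigeonhole principle, a free word extends on both sides to a longer free word. The free words are therefore exactly the words occurring in $\mathcal A$. Let $F_L$ be the number of free words of length $L$, and let
$$h_{\mathcal A}=\lim_L\tfrac1L\log F_L=\inf_L\tfrac1L\log F_L .$$
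Since $\mathcal A$ is shift invariant, if it is finite then its elements have a common period $p$. Different phases of a periodic sequence count as different elements.

**Definition 4 (Defects).** Let $\mathcal A$ be finite. A *defect* is a sequence $z\notin\mathcal A$ that agrees with some $a\in\mathcal A$ far to the left and with some $b\in\mathcal A$ far to the right. These are its *ends*. It is a *slip* if $a\ne b$ and a *pulse* if $a=b$. Its cost is
$$c(z)=\lim_{N\to\infty}\sum_{i=-Np}^{Np-1}\big[d^*(\sigma^iz)-D_{\min}\big].$$
Its *visibility* $q(z)$ is $1$ for a slip, and for a pulse it is
$$q(z)=\Pr\big[W(Y_i|a_i)=0\text{ for some }i\,\big|\,X=z\big].$$
A *closed chain* is a list of defects $z_1,\dots,z_m$, $m\ge1$, in which the right end of each is the left end of the next, cyclically.

For a pulse $z$ with end $a$, let $\kappa(z)$ be the Kullback–Leibler divergence of the output process under input $z$ from that under input $a$.

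**Theorem 1.** *Under (A1) and (A2), the set $\mathcal A$ is nonempty, and the following hold as $\delta\downarrow0$.*

*(i) If $\mathcal A$ is a single constant sequence whose letter $x_\circ$ has $W(y|x_\circ)>0$ for all $y$, then*
$$\bar C(\delta)=C_d\,\delta+o(\delta),\qquad C_d=\sup_{\text{pulses }z}\frac{\kappa(z)}{c(z)}\in(0,\infty).$$

*(ii) In every other case in which $\mathcal A$ is finite,*
$$\bar C(\delta)=(\Gamma+o(1))\,\delta\log\frac1\delta,\qquad \Gamma=\sup_{\text{closed chains}}\frac{\sum_jq(z_j)}{\sum_jc(z_j)}\in(0,\infty).$$

*(iii) If $\mathcal A$ is infinite and $h_{\mathcal A}=0$, then $\bar C(\delta)\to0$, but $\bar C(\delta)/\delta^t\to\infty$ for every $t>0$.*

*(iv) If $h_{\mathcal A}>0$, then $\bar C(0)>0$.*

*Remark:* The four cases are exhaustive. Hence $\log\bar C(\delta)/\log\delta$ always converges, and its limit is $0$ or $1$.

The proof uses four lemmas. The first contains a standard forgetting estimate for hidden Markov models; compare [12].

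**Lemma 1.** *(a) Define $d_k^*(x)$ like $d^*(x)$, with only $Y_{-k}^k$ observed. Then $0\le d_k^*-d^*\le2T(1-\alpha)^{k+1}$.*

*(b) There is a constant $K_1$ such that $P(y^n|w)\le e^{K_1}P(y^n|w')$ whenever the input words $w,w'$ differ only at position $i$ and $W(y_i|w_i')>0$.*

*Proof:* (a) Fix $x$ and condition on $Y_{-k}^k$. Given also $S_{k+1}$, the states $S_{-k-1},\dots,S_0$ form a Markov chain. For suitable likelihoods $f_i\ge0$, its transition probabilities are
$$\frac{Q(s,s')f_i(s')}{\sum_{s''}Q(s,s'')f_i(s'')}\ \ge\ \alpha\,\frac{f_i(s')}{\sum_{s''}f_i(s'')}.$$
Changing $S_{-k-1}$ thus changes the law of $S_0$ by at most $(1-\alpha)^{k+1}$ in total variation. The same argument backward in time applies to $S_{k+1}$. The posteriors of $S_0$ given $Y_{-k}^k$ and given all outputs are both mixtures over the pair $(S_{-k-1},S_{k+1})$, so they differ by at most $2(1-\alpha)^{k+1}$. The Bayes risk is $T$-Lipschitz in total variation.

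(b) Given all other states, $S_i$ takes each value with probability at least $\alpha^2$. The same is therefore true given the outputs at positions other than $i$, whose law does not depend on the $i$th input. Under $w'$, the conditional probability of $y_i$ is thus at least $\alpha^2$ times the smallest positive value of $P(y|x,s)$. Under $w$ it is at most one. **Q.E.D.**

Call $f:\mathcal X^{\mathbb Z}\to\mathbb R$ *Hölder* if there are $K$ and $\rho\in(0,1)$ with $|f(x)-f(x')|\le K\rho^k$ whenever $x,x'$ agree on $[-k,k]$. By Lemma 1(a), $d^*$ is Hölder.

We use the following form of Mañé's lemma: *if $f$ is Hölder and $f_{\min}$ is the infimum of its averages over periodic orbits, then there is a Hölder $u$ with $f-f_{\min}+u-u\circ\sigma\ge0$.* This is [7, Cor. 6.3], after the reduction to one-sided sequences in [13, Lemma 1.6]. Accordingly, fix
$$\psi=d^*-D_{\min}+u-u\circ\sigma\ \ge0,$$
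with Hölder constants $K_0,\rho$, and put $\epsilon_k=2K_0\rho^k/(1-\rho)$. Then $\Delta(w)=\sum_{i=1}^n\psi(\sigma^iw^\infty)$. Summing two geometric series gives
$$\sum_{i=s}^t|\psi(\sigma^ix)-\psi(\sigma^ix')|\le\epsilon_k\quad\text{if }x,x'\text{ agree on }[s-k,t+k].\tag{1}$$
From $\psi\ge0$ and Definition 3,
$$\psi(x)\le K_0\rho^k\quad\text{if }x_{-k}^k\text{ is free}.\tag{2}$$
In particular, $\psi$ vanishes on $\mathcal A$.

The second lemma adapts the decode-then-estimate argument of [1].

**Lemma 2.** *(a) The codewords of a code sequence achieving rate $R$ and distortion $D_{\min}+\delta$ satisfy $I(X^n;Y^n)\ge nR-o(n)$ and $\mathbf E\Delta(X^n)\le n\delta+o(n)$.*

*(b) Let $X$ be a two-sided concatenation of i.i.d. random frames of length $B$, with $\frac1B\sum_{i=1}^B\mathbf E\psi(\sigma^iX)\le\delta$. Then $\bar C(\delta)\ge I(X^B;Y^B)/B$.*

*Proof:* (a) The first bound is Fano's inequality. Given $X^n=w$, the expected distortion at time $i$ is at least $d^*(\sigma^iw^\infty)$, which gives the second.

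(b) Taken frame by frame, the inputs, states and outputs form a stationary ergodic process on a finite alphabet. By the Shannon–McMillan–Breiman theorem, the normalized information density converges to the information rate. This rate is at least $I(X^B;Y^B)/B$, because the frames are independent. At any smaller rate, random coding therefore has ensemble error probability $\bar P_e\to0$.

The receiver applies the estimators of Lemma 1(a), with $k=\lfloor\sqrt n\rfloor$, using the decoded codeword. The terms in $u$ cancel over a frame in expectation, so the ensemble distortion is at most $D_{\min}+\delta+o(1)$. Codes with error probability above $\bar P_e^{1/2}$ have probability at most $\bar P_e^{1/2}$. Some remaining code thus has distortion at most $D_{\min}+\delta+o(1)$. **Q.E.D.**

A diagonal choice of codes also shows that $\bar C(0)=\lim_{\delta\downarrow0}\bar C(\delta)$. The next lemma says that every occurrence of a non-free word must be paid for.

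**Lemma 3.** *For each $L$ there is $\Lambda_L<\infty$ such that, for every word $w$, at most $\Lambda_L\Delta(w)$ positions per period of $w^\infty$ begin a non-free word of length $L$.*

*Proof:* There are finitely many non-free words of length $L$. Hence there is $\epsilon>0$ such that $\Delta(w')\ge\epsilon$ whenever $w'^\infty$ contains one. Choose $k\ge L$ with $\epsilon_k\le\epsilon/2$.

Let $x=w^\infty$ have $N\ge1$ such positions in a period of length $n$. Among them are $t_1<\dots<t_M$, with $M\ge N/|\mathcal X|^{2k+1}$, at which the words $x_{t_j-k}^{t_j+k}$ coincide. Put $t_{M+1}=t_1+n$. The periodic extension of the piece $x_{t_j}^{t_{j+1}-1}$ then agrees with $x$ on $[t_j-k,t_{j+1}+k]$, so it contains a non-free word of length $L$. By (1),
$$\sum_{i=t_j}^{t_{j+1}-1}\psi(\sigma^ix)\ge\epsilon-\epsilon_k\ge\epsilon/2 .$$
Summing over $j$ gives $\Delta(w)\ge M\epsilon/2$. **Q.E.D.**

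If no word of length $L$ were free, Lemma 3 would give $\Delta(w)\ge n/\Lambda_L$ for all words of every length $n$, contradicting the definition of $D_{\min}$. Hence $\mathcal A\neq\emptyset$.

Now let $\mathcal A$ be finite. For a defect $z$ with ends $a,b$, the series $\Psi(z)=\sum_{i\in\mathbb Z}\psi(\sigma^iz)$ converges by (2). Telescoping shows that the limit $c(z)$ exists and that
$$\Psi(z)=c(z)+u(a)-u(b).$$
Thus $\sum_j\Psi(z_j)=\sum_jc(z_j)$ for every closed chain.

For $L\ge p$, call position $i$ of a sequence $x$ *$L$-regular* if $x_{i-L}^{i+L}$ is free. Then $x$ agrees on $[i-L,i+L]$ with a unique element of $\mathcal A$, called the *label* of $i$. Adjacent regular positions have the same label. Consequently the number $N(z)$ of $p$-irregular positions of a defect is at least one.

Given finitely many defects, choose $\ell_0$ so that each agrees with its left end on $(-\infty,-\ell_0]$ and with its right end on $[\ell_0,\infty)$. A two-sided list of these defects with matching ends can be *spliced*: translate them to centers that are multiples of $p$, and let the sequence follow each in turn. The *cell* of a defect runs between the midpoints to the neighboring centers.

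**Lemma 4.** *(a) If the centers are at least $2(\ell_0+k)$ apart, the sum of $\psi$ over the cell of $z$ in the spliced sequence is at most $\Psi(z)+\epsilon_k$.*

*(b) With $\Lambda=\Lambda_{2p+1}$, every closed chain satisfies $m\le\sum_jN(z_j)\le\Lambda\sum_jc(z_j)$.*

*Proof:* The spliced sequence agrees with the translate of $z$ on its cell enlarged by $k$ on each side. So (a) follows from (1) and $\psi\ge0$.

For (b), splice the chain periodically. For large $k$, each cell contains all the irregular positions of its defect. Lemma 3 and (a) give $\sum_jN(z_j)\le\Lambda\big(\sum_jc(z_j)+m\epsilon_k\big)$. Let $k\to\infty$. **Q.E.D.**

*Proof of Theorem 1:*

**Part (i).** Let $\mathcal A=\{a\}$. Every position at which a pulse $z$ differs from $a$ is irregular. Lemmas 1(b) and 4(b) give $\kappa(z)\le K_1N(z)\le K_1\Lambda c(z)$, so $C_d<\infty$. By (A2), $C_d>0$.

Pad an input word $w$ with $x_\circ$ on both sides. The result is $a$ or a pulse $z$, and in the latter case (1) and (2) give $c(z)\le\Delta(w)+2\epsilon_0$. Therefore
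$$I(X^n;Y^n)\le\mathbf E\,D\big(P_{Y^n|X^n}\,\big\|\,P_{Y^n|a}\big)\le C_d\big(\mathbf E\Delta(X^n)+2\epsilon_0\big),$$
and Lemma 2(a) yields $\bar C(\delta)\le C_d\delta$.

For the lower bound, fix a pulse $z$ and a multiple $B$ of $2p$ with $B\ge2(\ell_0+k)$. In each frame, independently, send $z$ centered in the frame with probability $\eta$, and otherwise send $a$. By Lemma 4(a) and the law of large numbers, Lemma 2(b) applies with
$$\delta=\eta\,(c(z)+\epsilon_k)/B.\tag{3}$$
As $\eta\to0$, the information per frame is $\eta\kappa_B+o(\eta)$, where $\kappa_B$ is the divergence restricted to the frame [3]. Hence $\liminf\bar C(\delta)/\delta\ge\kappa_B/(c(z)+\epsilon_k)$. Let $k,B\to\infty$, so that $\kappa_B\to\kappa(z)$, and take the supremum over $z$.

**Part (ii), lower bound.** Lemma 4(b) gives $\Gamma\le\Lambda$. If $|\mathcal A|\ge2$, there is a closed chain of two slips. If $|\mathcal A|=1$, its element is constant, and since we are not in case (i), some pulse has $q>0$. Thus $\Gamma>0$.

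A closed chain splits into single pulses and at most one closed chain of slips, all of positive cost. Its ratio $\sum q/\sum c$ is at most the largest ratio of these parts. It suffices to treat the two kinds of part separately.

For a pulse with $q=q(z)>0$, use the frames leading to (3). The receiver checks whether some output is impossible under $a$. This creates a Z-channel, so the information per frame is at least
$$H_2(\eta q)-\eta H_2(q)=\eta q\log(1/\eta)+O(\eta).$$
Letting $\eta\to0$ and then $k\to\infty$ attains the coefficient $q(z)/c(z)$.

For a closed chain of slips $z_1,\dots,z_m$, take $J$ large and $\ell=p\lceil\log^2J\rceil$. A frame consists of $m$ slots, each made of $J+1$ segments of length $\ell$. Center $z_j$ at the end of segment $\tau_j$ of slot $j$, where the $\tau_j$ are independent and uniform on $\{1,\dots,J\}$. The centers are at least $2\ell$ apart. With $B=m(J+1)\ell$, Lemma 2(b) applies with
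$$\delta_J=\Big(\sum_jc(z_j)+m\epsilon_{\ell-\ell_0}\Big)\Big/B .$$

Let $a\ne b$ be the ends of $z_j$. Apart from $\ell_0$ letters at each boundary, the first $\tau_j$ segments of slot $j$ carry $a$ and the others carry $b$. The sequences $a,b$ differ on some residue class modulo $p$. By (A2), some output letter has different probabilities under $a$ and $b$ on that class. Given the input, output covariances decay geometrically by (A1). By Chebyshev's inequality, the frequency of this letter therefore identifies a segment with error probability $O(1/\ell)$.

Find $\tau_j$ by binary search. The search succeeds if the $O(\log J)$ tests along the correct search path succeed, so its error probability is $O((\log J)/\ell)\to0$. Fano's inequality gives $I(X^B;Y^B)\ge(1-o(1))\,m\log J$. Since $\log(1/\delta_J)\sim\log J$,
$$\bar C(\delta_J)\ge\Big(\frac m{\sum_jc(z_j)}-o(1)\Big)\delta_J\log\frac1{\delta_J}.$$
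As $\delta_{J+1}/\delta_J\to1$ and $\bar C$ is nondecreasing, the bound extends to all small $\delta$.

**Part (ii), upper bound.** Fix $L\ge p$ with $2\Lambda\epsilon_L<1$, and let $n$ be a multiple of $p$. For a codeword $w$, let $x=w^\infty$, and let $N$ be the number of $L$-irregular positions per period. Lemma 3 gives $N\le\Lambda_{2L+1}\Delta(w)$.

Suppose first that $0<N<n$. A *cluster* is a maximal interval $[s,t]$ of irregular positions. Let $a,b$ be the labels of $s-1$ and $t+1$. Define $z$ to equal $a$ before $s$, $x$ on $[s,t]$, and $b$ after $t$. Then $z$ agrees with $x$ on $[s-1-L,\,t+1+L]$, so it is a defect. It agrees with $a$ up to position $s-1+L$ and with $b$ from position $t+1-L$ on. Using (1) inside the cluster and (2) outside it,
$$\Psi(z)\le\sum_{i=s}^t\psi(\sigma^ix)+2\epsilon_L .$$
The $M$ clusters of a period give a closed chain, so $\sum_jc(z_j)\le\Delta(w)+2M\epsilon_L$. Lemma 4(b) gives $M\le\Lambda\sum_jc(z_j)$. Together these imply
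$$\sum_jq(z_j)\le\Gamma\sum_jc(z_j)\le\Gamma_L\Delta(w),\qquad \Gamma_L=\frac{\Gamma}{1-2\Lambda\epsilon_L}.\tag{4}$$

Call a cluster *visible* if it contains position $n$ modulo $n$, or if $a\ne b$, or if $W(Y_i|a_i)=0$ at one of its positions. A cluster not containing position $n$ is visible with probability exactly $q(z)$, given $w$. Let $V$ be the word obtained from $X^n$ by overwriting each invisible cluster with its label $a$. Let $\mathcal J$ be the set of starting positions of the visible clusters, modulo $n$. When $N\in\{0,n\}$, put $V=X^n$ and $\mathcal J=\emptyset$. By (4),
$$\mathbf E|\mathcal J|\le1+\Gamma_L\mathbf E\Delta(X^n).$$

Given $\mathcal J$, the word $V$ is determined by the letters and the right label of each visible cluster. If there is none, $V$ is determined by one label, or by its $N=n$ letters. In every case the description is a string of length at most $2N+1$ over the finite alphabet $\mathcal X\cup\mathcal A$. Hence
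$$H(V)\le nH_2\big(\mathbf E|\mathcal J|/n\big)+O(\mathbf EN+1).$$

Use the auxiliary output distribution $\tilde P(y^n)=\sum_v\Pr[V=v]\,P(y^n|v)$, where $P(\cdot|v)$ is the channel law for input $v$. Keeping only the term $v=V$ gives
$$I(X^n;Y^n)\le\mathbf E\log\frac{P(Y^n|X^n)}{\tilde P(Y^n)}\le H(V)+\mathbf E\log\frac{P(Y^n|X^n)}{P(Y^n|V)} .$$
At each overwritten position $W(Y_i|V_i)>0$, so Lemma 1(b) bounds the last term by $K_1\mathbf EN$. For small $\delta$, Lemma 2(a) now yields
$$\bar C(\delta)\le H_2(\Gamma_L\delta)+O(\Lambda_{2L+1}\delta).$$
Divide by $\delta\log(1/\delta)$, let $\delta\to0$, and then let $L\to\infty$.

**Part (iii).** Let $G_k$ be the directed graph whose vertices are the free words of length $2k$. Each free word of length $2k+1$ is an edge from its prefix to its suffix. A walk spells a sequence through the last letters of its edges. By (2), $\psi\le K_0\rho^k$ along any sequence spelled by a two-sided walk.

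Every edge lies on a closed walk. Indeed, it occurs in some $w^\infty$ with $\Lambda_{2k+1}\Delta(w)<1$, and by Lemma 3 all subwords of $w^\infty$ of length $2k+1$ are then free. If every vertex had only one outgoing edge, $G_k$ would be a disjoint union of cycles and $\mathcal A$ would be finite. So some vertex has closed walks $\omega,\omega'$ with different first edges, each of length at most $F_{2k}$.

Use the two frames spelled by $\omega\omega'$ and $\omega'\omega$ with equal probability. Their first letters differ. By (A2), the information per frame is at least a constant $c_0>0$ depending only on $W$. Lemma 2(b) gives
$$\bar C(K_0\rho^k)\ge\frac{c_0}{2F_{2k}}.\tag{5}$$
If $h_{\mathcal A}=0$, then $F_{2k}=e^{o(k)}$, and (5) proves that $\bar C(\delta)/\delta^t\to\infty$ for every $t>0$.

For the upper bound, let $L$ divide $n$ and cut $X^n$ cyclically into blocks of length $L$. By Lemma 3, for some offset the expected fraction of non-free blocks is at most $\Lambda_L\mathbf E\Delta(X^n)/n$. Describe each block by saying whether it is free and then giving its index. Since $I(X^n;Y^n)\le H(X^n)$,
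$$\bar C(\delta)\le\frac{\log(2F_L)}L+\Lambda_L\,\delta\log|\mathcal X| .$$
Let $\delta\to0$ and then $L\to\infty$.

**Part (iv).** The graph $G_k$ has at least $e^{nh_{\mathcal A}}$ walks of length $n$, so its adjacency matrix has spectral radius at least $e^{h_{\mathcal A}}$. For some $B$, some vertex therefore has at least $e^{Bh_{\mathcal A}/2}$ closed walks of length $B$. Choose the frame uniformly among the words they spell.

By (A2) and compactness, there is $c_1>0$ such that the single-letter mutual information $I(P_X,W)$ is at least $c_1$ whenever $H(P_X)\ge h_{\mathcal A}/4$. Thus $I(P_X,W)\ge c_1(H(P_X)-h_{\mathcal A}/4)/\log|\mathcal X|$ for every $P_X$. It follows that
$$I(X^B;Y^B)\ge\sum_{i=1}^BI(X_i;Y_i|X^{i-1})\ge\frac{Bc_1h_{\mathcal A}}{4\log|\mathcal X|}.$$
This bounds $\bar C(K_0\rho^k)$ below by a positive number independent of $k$. Let $k\to\infty$. **Q.E.D.**

*Discussion:*

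(1) For a memoryless state, $\mathcal A$ consists of all sequences of letters of minimum cost. It is a single sequence or has positive entropy, which are the two alternatives behind the capacity per unit distortion in [1]. Slips and case (iii) require memory.

(2) If $W$ is strictly positive, every pulse has visibility zero. In case (ii), $1/\Gamma$ is then the infimum of the mean cost of a slip around closed chains of slips. Once $d^*$ is given, this constant does not depend on how noisy the channel is.

(3) If the output determines the input, every defect has visibility one. Then $1/\Gamma$ is a cycle mean over all defects, as in the zero-temperature result of [9].

## IV. Illustrative Examples

A *binary chain with parameters $(r,\theta)$*, where $0<r<1$ and $0\le\theta<1$, has $\pi(1)=r$ and $Q(s,s')=\theta\mathbf 1\{s=s'\}+(1-\theta)\pi(s')$. It is reversible, and it is memoryless when $\theta=0$.

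### A. A Multiplicative Channel with Memory

Take the channel $Y_i=S_iX_i$ of [1], with binary alphabets and Hamming distortion, and let $S$ be a binary chain. Then $d^*(x)=0$ if $x_0=1$. Otherwise
$$d^*(x)\ge e_1:=\mathbf E\min_s\Pr[S_1=s|S_0,S_2]>0,$$
with equality at an isolated zero. Hence $D_{\min}=0$, the training set is the all-one sequence, and case (i) applies.

By the Markov property, $\kappa(z)$ is a sum over the runs of zeros of $z$. A run of length $k$ contributes
$$\kappa_k=\mathbf E\log\frac{Q^{k+1}(S_0,S_{k+1})}{Q(S_0,0)\,Q(0,0)^{k-1}\,Q(0,S_{k+1})}.$$
Since $H(S_{k+1}|S_0)$ is nondecreasing in $k$ and $Q(0,0)\ge1-r$, we have $\kappa_k\le\kappa_1-(k-1)\log(1-r)$. Jensen's inequality gives $\kappa_1\ge-\log(1-r)$, so $\kappa_k\le k\kappa_1$. An isolated zero is therefore optimal, and
$$C_d=\frac{-\mathbf E\log\Pr[S_1=0|S_0,S_2]}{\mathbf E\min_s\Pr[S_1=s|S_0,S_2]}.$$
For $\theta=0$ and $r\le1/2$, this is the value $-\log(1-r)/r$ found in [1].

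### B. A Channel with Two Links

Let $S_i=(Z_i^0,Z_i^1)$ consist of two independent copies of a binary chain $Z$ with $r\neq1/2$. The input $X_i\in\{0,1\}$ selects a link, and
$$Y_i=X_i\oplus Z_i^{X_i}.$$
The distortion is the sum of the two squared errors, with estimates in $[0,1]$. Here $W$ is a binary symmetric channel. For $\theta=0$ the estimation costs are uniform in the sense of [1], so case (iv) holds and $\bar C(0)=\log2-H_2(r)$.

Now let $\theta>0$, and put $e_g=\mathbf E\operatorname{Var}(Z_1|Z_0,Z_g)$ for $g=2,3$. The Markov property gives
$$e_3-e_2=\mathbf E\Big[\big(\mathbf E[Z_1|Z_0,Z_2]-\mathbf E[Z_1|Z_0,Z_3]\big)^2\Big].$$
This is positive, because the first conditional mean depends on $Z_2$ and every triple $(Z_0,Z_2,Z_3)$ has positive probability.

Only the unselected link contributes to the cost. If both neighbors of $x_0$ differ from it, then $d^*(x)=e_2$. Otherwise $d^*(x)\ge e_3$, with equality in a run of length two. Thus $D_{\min}=e_2$, and $\mathcal A$ consists of the two alternating sequences. Every defect contains a repeated letter and costs at least $2(e_3-e_2)$. A single repetition is a slip of exactly this cost, and two such slips form a closed chain. By case (ii),
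$$\bar C(\delta)\sim\frac{\delta\log(1/\delta)}{2(e_3-e_2)}.$$
Any positive correlation thus lowers the rate at minimum distortion to zero, but the slope there is infinite.

Dependence between the inputs is essential for this slope. Suppose the $X_i$ are independent, possibly with different laws, and let $\eta_i=\min_x\Pr[X_i=x]$. Since $\Pr[X_i=X_{i+1}]\ge\eta_i$, we have $\mathbf E\Delta(X^n)\ge(e_3-e_2)\sum_i\eta_i$. Comparing with the most likely input word through Lemma 1(b) gives $I(X^n;Y^n)\le K_1\sum_i\eta_i$. Independent inputs therefore have information rate only $O(\delta)$.

### C. A Channel with Aperiodic Training

Let $S_i=(Z_i,U_i)$, where $Z$ is a binary chain with parameters $(1/2,\theta)$, $\theta>0$, and the $U_i$ are independent fair bits. Input $1$ shows $Z_i$ through an erasure channel with erasure probability $1/2$. Input $0$ shows $U_i$. The distortion is $\mathbf 1\{\hat Z\ne Z\}+2\mu\mathbf 1\{\hat U\ne U\}$, where
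$$\beta=\frac{\sqrt5-1}2,\quad m_j=\lfloor(2j+1)\beta\rfloor,\quad\lambda_j=\frac{(1-\theta)\theta^j}2,\quad\mu=\sum_{j\ge0}\lambda_j(2j+1)2^{-m_j-1}.$$
We show that, for this weight $\mu$,
$$\bar C(\delta)=\Theta\big(1/\log(1/\delta)\big).\tag{6}$$
The argument starts from the fact that evenly spread sequences minimize convex costs. This idea goes back at least to Hajek [14], and it arises in the scheduling of observations in [15].

*The cost.* The best estimate of $Z_0$ copies the nearest unerased observation of $Z$. If that observation is at distance $t$, the error probability is $(1-\theta^t)/2=\sum_{j<t}\lambda_j$. With $\nu_j(x)=x_{-j}+\dots+x_j$, it follows that
$$d^*(x)=\mu x_0+\sum_{j\ge0}\lambda_j2^{-\nu_j(x)}.$$
Let $g_j(\nu)=2^{-\nu}-2^{-m_j}+2^{-m_j-1}(\nu-m_j)$. This convex function vanishes at $m_j$ and $m_j+1$, and it is at least $2^{-m_j-2}$ at every other integer. By the choice of $\mu$, the linear terms cancel over a period. The periodic averages of $d^*$ and of $\sum_j\lambda_jg_j(\nu_j)$ thus differ by a constant. The latter function is nonnegative and continuous, and it vanishes on all shifts of $x_i=\lfloor(i+1)\beta\rfloor-\lfloor i\beta\rfloor$. The constant is therefore $D_{\min}$, and
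$$\Delta(w)=\sum_{i=1}^n\sum_{j\ge0}\lambda_j\,g_j\big(\nu_j(\sigma^iw^\infty)\big).\tag{7}$$

Call a word *balanced* if each subword of odd length $2j+1$ has $m_j$ or $m_j+1$ ones. By (7), free words are balanced. Every element of $\mathcal A$ thus has the irrational density $\beta$ and is aperiodic, so $\mathcal A$ is infinite.

*Counting balanced words.* For a word of length $L$ or $2L$, define the heights $\xi_t=x_1+\dots+x_t-t\beta$, with $\xi_0=0$. Balance means that $|\xi_t-\xi_s|<1$ whenever $t-s$ is odd. We use two standard properties of quadratic irrationals. The points of $\bigcup_{0\le t\le2L}(\mathbb Z-t\beta)$ are $\Omega(1/L)$ apart. The points $t\beta$ modulo one, for $t\le L$ of either fixed parity, leave gaps of at most $\eta=O(1/L)$.

The heights of each parity therefore span at least $1-\eta$. Balance makes the two spans add to less than $2$. So all heights lie in $[\xi_*,\xi_*+1+\eta)$, where $\xi_*$ is their minimum. Given $\xi_*$, the height $\xi_t\in\mathbb Z-t\beta$ is determined, except for $O(1)$ values of $t$ with two choices each. There are $O(L)$ possible values of $\xi_*$, so there are $O(L)$ balanced words of length $L$.

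Moreover, the first half of a balanced word of length $2L$ determines $\xi_*$ to within $2\eta$, which leaves $O(1)$ possible values. Hence a word of length $L$ has $O(1)$ balanced extensions to length $2L$.

*Proof of (6).* Since $F_{2k}=O(k)$, the lower bound follows from (5). For the upper bound, (7) shows that an unbalanced window of length $2L$ contains a position contributing at least $e^{-KL}$ to $\Delta$, for a constant $K>0$. By Lemma 2(a), the expected fraction of such windows is at most $2Le^{KL}\delta+o(1)$. Cut $X^n$ into blocks of length $L$ at the best offset. Describe each block, given the previous one, by saying whether the pair is balanced and then giving its index. This yields
$$\bar C(\delta)\le O(1/L)+2Le^{KL}\delta\log2 .$$
Take $L=\lfloor\log(1/\delta)/(2K)\rfloor$. **Q.E.D.**

## V. Further Issues

### A. Other Costs with Memory

After Lemma 2, the proof uses no property of $d^*$ except that it is Hölder. Under (A1) and (A2), Theorem 1 therefore also describes the capacity-cost function near the minimum of any Hölder input cost, including any cost that depends on finitely many consecutive inputs. For such channels, it extends the capacity per unit cost of [3] to costs with memory. It also covers a transmitter that estimates the state from a finite-alphabet echo, generated letter by letter from $(X_i,S_i)$, provided that the encoder does not use the echo.

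### B. Limits of the Classification

The proof relies on geometric forgetting, which (A1) supplies, and on (A2), which makes slips detectable. We make no claim for transition matrices with zeros, for continuous alphabets, or for encoders with feedback. Within case (iii), the theorem excludes power laws but does not list the possible orders of decay. Section IV-C determines the order for one family of channels.

## VI. Conclusions

For finite Markov-state channels satisfying (A1) and (A2), the rate near the minimum distortion is governed by the set of optimal training sequences. A finite set gives a rate of order $\delta$ or $\delta\log(1/\delta)$, with the constants of Theorem 1. An infinite set gives a rate that exceeds every positive power of $\delta$. The capacity per unit excess distortion is finite exactly when the set is a single constant sequence whose letter can produce every output. The possible orders in case (iii) and the effect of feedback remain open.
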